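# Noisy Distributed Gradient Descent Without a Spectral-Gap Condition: Two Extra Columns Suffice

Claude

*Autonomous unpublished manuscript*

**Abstract.** General second-order guarantees for noisy distributed gradient descent (**NDGD**) require a step-size that is small relative to the spectral gap of the network. This paper shows that, for factored models, a small increase in width removes this requirement. For convex losses of squared row norms, width three makes every second-order stationary point of the lifted objective globally optimal, whatever the network, step-size and local data. For rank-$r$ matrix factorization, width $r+2$ does the same. Both widths are optimal: below them, the spectral-gap condition is necessary up to a constant. A network-independent width is also given for general strongly convex losses. In each case **NDGD** attains its guarantee without an agreed initial point, in a number of iterations that is nearly linear in the number of agents and independent of the gap.

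## I. Introduction

In many learning and estimation tasks, agents fit a shared model by exchanging iterates with their neighbors. The model is often factored, so that the objective is

$$f(U)=\sum_{i=1}^m f_i(U),\qquad f_i(U)=\tfrac12\,\ell_i(UU^\top),\qquad U\in\mathbb R^{n\times d}. \tag{1}$$

Only agent $i$ knows the loss $\ell_i$. The *width* $d$ is a design choice. **NDGD** [1] adds Gaussian perturbations $N_i^k$ to distributed gradient descent (**DGD**) [2]:

$$U_i^{k+1}=\sum_{j=1}^m w_{ij}U_j^k-\alpha\big(\nabla f_i(U_i^k)+N_i^k\big). \tag{2}$$

With $\hat U=(U_1,\dots,U_m)$, this is noisy gradient descent on the lifted objective [3]

$$Q_\alpha(\hat U)=\sum_i f_i(U_i)+\frac1{4\alpha}\sum_{i,j}w_{ij}\|U_i-U_j\|^2. \tag{3}$$

Qin, Cantoni and Pu [1] show that **NDGD** brings all agents near a common local minimizer. They start the agents in consensus and keep them close to it through the condition

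$$\alpha L<1-\lambda_2, \tag{4}$$

where $L$ is the smoothness constant and $\lambda_2$ is the second-largest eigenvalue of $W=(w_{ij})$. Accordingly, they examine only those local minimizers of $Q_\alpha$ that are nearly consensual. Condition (4) requires global knowledge of the network, and on a ring it forces $\alpha=O(m^{-2})$.

This paper asks about the remaining local minimizers. *When (4) fails, can $Q_\alpha$ trap the agents in disagreement, and can the choice of model prevent this?* Both examples in [1] have the form (1) with $d=1$, and such traps do occur for these models. They still occur at $d=2$ and disappear at $d=3$.

### A. Main contributions

- If the $\ell_i$ are arbitrary convex functions of the squared row norms and $d\ge3$, every second-order stationary point of $Q_\alpha$ is a global minimizer (Theorem III.1).
- The same holds for rank-$r$ matrix factorization when $d\ge r+2$, for every spectrum of the target matrix (Theorem III.2).
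- For heterogeneous strongly convex losses, a width independent of the network gives error bounds that do not involve $\lambda_2$ (Theorem III.3).
- **NDGD** attains these guarantees to any fixed accuracy per agent in $O(m\log^4 m)$ iterations, with parameters that do not depend on $W$ (Theorem III.4).
- The widths $3$ and $r+2$ cannot be lowered. Below them, traps appear once $\alpha$ exceeds a constant multiple of $1-\lambda_2$ (Theorem III.5).

### B. Related work

The second-order analyses in [1], [4], [5] keep the agents close together by taking the step-size small relative to the spectral gap. The closest exception is due to Zhu et al. [6], who treat a matrix factorization in which each agent owns a private factor. That structure forces every critical point to be consensual. When all variables are shared, as in (2), non-consensual critical points can exist at every width, and curvature is needed to exclude them.

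For convex losses, $Q_\alpha$ is a Burer–Monteiro factorization of a convex problem of order $mn$. General results on such factorizations [7], [8] require a width that grows with $m$.

Widths independent of the graph are known for synchronization under hard orthonormality constraints, where there are no local losses. Markdahl, Thunberg and Gonçalves [9] treat unit vectors in dimension at least three. McRae and Boumal [10] obtain the optimal dimension $r+2$ for orthonormal $r$-frames, with bounds under measurement error that depend on the spectral gap. Their noiseless setting is formally the case $M=I_r$, $\alpha\to\infty$ of Theorem III.2. In (3), the factors can shrink, lose rank, be ill-conditioned and follow different losses. For planar oscillators with free amplitudes, a recent result on arbitrary graphs [11] restricts the initial state.

Several ideas below are borrowed. Averaging the second variation over a family of directions comes from harmonic maps [12], and the particular directions adapt those of [9], [10]. The escape argument follows Jin et al. [13]. The ring and dumbbell obstructions are quantitative versions of ideas of Markdahl [14] and Matano [15]. The new ingredients are a row-by-row deflation driven by a maximum principle, a truncation that handles vanishing rows, and estimates that are uniform over all networks.

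### C. Paper organization

Section II gives the assumptions and two lemmas. Section III states the results, and Section IV proves them. Section V returns to the examples of [1], and Section VI concludes.

### D. Notation

The norm $\|\cdot\|$ is Euclidean or Frobenius, and $\|\cdot\|_{\rm op}$ is the spectral norm. The standard bases of $\mathbb R^n$ and $\mathbb R^d$ are $(e_a)$ and $(\xi_k)$. Write $Q_\alpha^\star=\min Q_\alpha$, and note that $Q_\alpha^\star\le\min f$. Local minimizers need not be isolated. Constants denoted by $C$ or hidden in $O(\cdot)$ may depend on $n$, $d$, $\alpha$ and the stated constants of the losses. **They never depend on $m$ or $W$.**

## II. Assumptions and Preliminary Results

### A. Definitions and assumptions

The following assumptions hold throughout.

**Assumption II.1 (Network).** $W$ is symmetric, entrywise nonnegative and stochastic. Its graph is connected, and $W\succeq\frac12I$.

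The last condition holds if each agent keeps $w_{ii}\ge3/4$.

**Assumption II.2 (Smoothness and confinement).** Each $\ell_i$ is a $C^3$ function of a symmetric matrix. There are constants $R,c_0,\kappa,L,L_H>0$ such that, for all $i$ and all $X\succeq0$:

1. $\langle\nabla\ell_i(X),X\rangle\ge c_0$ if $\operatorname{tr}X\ge R^2$;
2. $\|\nabla^2\ell_i(X)\|_{\rm op}\le\kappa$ if $\operatorname{tr}X\le R^2$;
3. on $\{\|U\|\le R\}$, the gradient and Hessian of $f_i$ are $L$- and $L_H$-Lipschitz, respectively.

**Assumption II.3 (Perturbations).** The entries of all $N_i^k$, $k\ge0$, are independent $\mathcal N(0,\sigma^2)$ variables.

Set
$$\mathcal D=\{\hat U:\max_i\|U_i\|\le R\},\qquad \bar\alpha=\frac{c_0}{4L^2R^2}.$$
Since $\nabla f_i(U)=\nabla\ell_i(UU^\top)U$ vanishes at $0$, we have $c_0\le LR^2$ and $\bar\alpha\le1/(4L)$.

**Definition II.1.** For $\gamma\in[0,1]$, a point $\hat U\in\mathcal D$ is a *$\gamma$-second-order point* if $\|\nabla Q_\alpha(\hat U)\|\le\gamma\sqrt m$ and $\nabla^2Q_\alpha(\hat U)\succeq-\gamma I$.

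### B. Distributed gradient descent

**Lemma II.1.** For every $\alpha>0$, $Q_\alpha$ is coercive and its stationary points lie in $\mathcal D$. Suppose in addition that $\alpha\le\bar\alpha$, $\hat U\in\mathcal D$ and $\|\hat N\|\le c_0/(2R)$. Then, for $0\le\eta\le\alpha$, the point $\hat U_\eta=\hat U-\eta(\nabla Q_\alpha(\hat U)+\hat N)$ lies in $\mathcal D$, and

$$Q_\alpha(\hat U_\eta)\le Q_\alpha(\hat U)-\tfrac\eta2\|\nabla Q_\alpha(\hat U)\|^2+\tfrac\eta2\|\hat N\|^2. \tag{5}$$

*Proof.* For $\|U\|=R$ and $t\ge1$, we have $\frac{d}{dt}f_i(tU)\ge c_0/t$. This gives coercivity. At a stationary point, an agent of largest norm satisfies
$$\langle\nabla f_i(U_i),U_i\rangle=\alpha^{-1}\sum_jw_{ij}\langle U_j-U_i,U_i\rangle\le0,$$
so $\|U_i\|<R$.

Now let $\tau=\alpha/w_{ii}\le2\alpha$ and $\psi(U)=U-\tau\nabla f_i(U)$. Since $\tau L<1$, the map $\psi$ is open inside the ball of radius $R$. Hence $\|\psi\|$ attains its maximum on the boundary, where
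$$\|\psi\|^2\le R^2-2\tau c_0+\tau^2L^2R^2\le R^2-\tau c_0.$$
Thus $\|\psi\|\le R-\tau c_0/(2R)$ on the ball. The updated block $w_{ii}\psi(U_i)+\sum_{j\ne i}w_{ij}U_j-\alpha N_i$ therefore has norm at most $R$. Convexity of $\mathcal D$ covers $\eta<\alpha$. Finally, $\|\nabla^2Q_\alpha\|_{\rm op}\le L+1/(2\alpha)\le1/\alpha$ on $\mathcal D$, and Taylor's inequality gives (5). ∎

It is convenient to write sums over the network as expectations. Draw a pair $(i,j)$ with probability $w_{ij}/m$, and put
$$U=U_i,\qquad U'=U_j,\qquad X=UU^\top,\qquad A=\nabla\ell_i(X).$$
The pair $(U,U')$ is exchangeable, and a prime denotes evaluation at $U'$. The *edge disagreement* is $\mathcal E=\frac1{2\alpha}\mathbb E\|U-U'\|^2$, so that $Q_\alpha=\frac m2(\mathbb E\,\ell_i(X)+\mathcal E)$.

Let $\Psi:\mathbb R^{n\times d}\to\mathbb R^{n\times d}$ be continuous, and put $\dot X=U\Psi^\top+\Psi U^\top$. The first and second derivatives of $Q_\alpha/m$ in the direction $(\Psi(U_i))_i$ are

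$$\begin{aligned}\mathcal G(\Psi)&=\mathbb E\big[\tfrac1{2\alpha}\langle U-U',\Psi-\Psi'\rangle+\langle AU,\Psi\rangle\big],\\ \mathcal H(\Psi)&=\mathbb E\big[\tfrac1{2\alpha}\|\Psi-\Psi'\|^2+\langle A,\Psi\Psi^\top\rangle+\tfrac12\nabla^2\ell_i(X)[\dot X,\dot X]\big].\end{aligned}$$

At a $\gamma$-second-order point, with suprema taken over $\|U\|\le R$,

$$|\mathcal G(\Psi)|\le\gamma\sup\|\Psi\|,\qquad\mathcal H(\Psi)\ge-\gamma\sup\|\Psi\|^2. \tag{6}$$

### C. Test directions

**Lemma II.2.** Fix $y,z\in\mathbb R^n$ and an orthogonal projector $P$ on $\mathbb R^d$. For $V\in\mathbb R^{n\times d}$ with $VP=V$, define
$$Y=VV^\top,\quad u=V^\top y,\quad q=z-Yy,\quad \Phi_k=z(P\xi_k)^\top-V\xi_ku^\top.$$
Then, for any two such matrices $V,V'$,

$$\begin{aligned}\textstyle\sum_k\Phi_k\Phi_k^\top&=(\operatorname{rank}P)\,zz^\top-zy^\top Y-Yyz^\top+\|u\|^2Y,\\ \textstyle\sum_k\|\Phi_k-\Phi_k'\|^2&=\big\langle V-V',\|u\|^2V-\|u'\|^2V'\big\rangle+\langle V,V'\rangle\|u-u'\|^2,\\ \textstyle\sum_k\|V\Phi_k^\top+\Phi_kV^\top\|^2&=2\|q\|^2\operatorname{tr}Y+2q^\top Yq.\end{aligned}$$

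*Proof.* The first identity follows from $\sum_k\xi_k\xi_k^\top=I$, $Pu=u$ and $Vu=Yy$. Both sides of the second equal
$$\|V\|^2\|u\|^2+\|V'\|^2\|u'\|^2-2\langle V,V'\rangle\langle u,u'\rangle.$$
The third follows from $V\Phi_k^\top+\Phi_kV^\top=q(V\xi_k)^\top+(V\xi_k)q^\top$. ∎

## III. Main Results

The first three theorems hold for **every** $\alpha>0$ and every network. The first requires no similarity between the agents' losses.

**Theorem III.1 (Width three).** Suppose $\ell_i(X)=\phi_i(X_{11},\dots,X_{nn})$ with each $\phi_i$ convex, and let $d\ge3$. Then every $\gamma$-second-order point satisfies
$$Q_\alpha(\hat U)\le Q_\alpha^\star+Cm\gamma^{1/3}.$$
In particular, every stationary point with positive semidefinite Hessian is a global minimizer of $Q_\alpha$. If the $f_i$ have a common global minimizer, every such point is in exact consensus.

In the next theorem the rows interact.

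**Theorem III.2 (Width $r+2$).** Let $M$ be a symmetric matrix with $r$ positive eigenvalues and positive semidefinite part $M_+$. Suppose $f_i(U)=\frac14\|UU^\top-M\|^2$ for all $i$, and let $d\ge r+2$. For every $\varepsilon>0$ there is a $\gamma>0$, independent of $m$ and $W$, such that every $\gamma$-second-order point satisfies
$$Q_\alpha(\hat U)\le Q_\alpha^\star+\varepsilon m.$$
In particular, every stationary point with positive semidefinite Hessian has $U_1=\dots=U_m$ and $U_iU_i^\top=M_+$.

**Remark 1.** Theorem III.2 covers the usual balanced factorization of a rectangular matrix $Z$,
$$\|GH^\top-Z\|^2+\tfrac14\|G^\top G-H^\top H\|^2+\beta(\|G\|^2+\|H\|^2),\qquad\beta\ge0.$$
Up to an additive constant, this is the case $U=\begin{bmatrix}G\\H\end{bmatrix}$ and $M=2\begin{bmatrix}0&Z\\Z^\top&0\end{bmatrix}-2\beta I$. Here $r$ counts the singular values of $Z$ above $\beta$.

A larger width handles general heterogeneous losses.

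**Theorem III.3 (Strongly convex losses).** Let each $\ell_i$ be $\mu$-strongly convex. Suppose the minimizer $X^\star$ of $\sum_i\ell_i$ over $X\succeq0$ is nonzero, and let $\theta$ be its smallest positive eigenvalue. Put
$$\bar G=\frac1m\sum_i\nabla\ell_i(X^\star),\qquad D^2=\frac1m\sum_i\|\nabla\ell_i(X^\star)-\bar G\|^2.$$
If $d\ge4+8\kappa R^2/(\mu\theta)$, then every $\gamma$-second-order point satisfies

$$\mathcal E+\frac\mu{2m}\sum_i\|U_iU_i^\top-X^\star\|^2\le\frac{D^2}\mu+C\gamma,\qquad Q_\alpha(\hat U)\le\min f+m\Big(\frac{D^2}{4\mu}+C\gamma\Big).$$

**Remark 2.** When $\gamma=0$, the mean squared disagreement $\mathbb E\|U-U'\|^2$ is at most $2\alpha D^2/\mu$ on every network. When also $D=0$, the agents agree exactly on a global minimizer. By comparison, the consensus bound of [1] has denominator $1-\lambda_2-\alpha L$ and gives no information once (4) fails.

Because these estimates are uniform in $W$, they yield a running time that is also uniform in $W$.

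**Theorem III.4 (Convergence of NDGD).** Let $\alpha\le\bar\alpha$, let $\varepsilon,p\in(0,1)$, and put $\iota=\ln(2m/(\varepsilon p))$. There are $K$ and $\sigma$, independent of $W$, such that the following holds with probability at least $1-p$ from every $\hat U^0\in\mathcal D$.

| Setting | Upper bound on $Q_\alpha(\hat U^K)$ | Iterations $K$ |
|---|---|---|
| Theorem III.1 | $Q_\alpha^\star+\varepsilon m$ | $O(m\varepsilon^{-12}\iota^4)$ |
| Theorem III.2 | $Q_\alpha^\star+\varepsilon m$ | $C(\varepsilon)\,m\iota^4$ |
| Theorem III.3 | $\min f+m\big(D^2/(4\mu)+\varepsilon\big)$ | $O(m\varepsilon^{-4}\iota^4)$ |

**Remark 3.** Accuracy here is measured per agent and per edge. When the $f_i$ share a minimizer, it gives a mean squared deviation from the network average of at most $2\alpha\varepsilon/(1-\lambda_2)$. For heterogeneous losses, minimizers of $Q_\alpha$ retain the fixed-step bias already present in convex **DGD** [3].

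The last theorem shows that narrower models do need a condition like (4).

**Theorem III.5 (Necessity).** Suppose $f_i=h$ for all $i$. Suppose the set $\mathcal Z$ of global minimizers of $h$ is a compact smooth submanifold that is disconnected or contains a non-contractible loop. Then there are a constant $C_h$, depending only on $h$, and networks of every even size $m\ge4$ with $1-\lambda_2=\Theta(m^{-2})$, such that the following hold whenever $C_h(1-\lambda_2)\le\alpha\le1$.

1. $Q_\alpha$ has a local minimizer that is neither global nor consensual.
2. If also $\alpha\le\bar\alpha$, there are $B,b_0>0$ and a nonempty open set of initial points from which $Q_\alpha(\hat U^k)\ge Q_\alpha^\star+b_0$, for as long as every perturbation has norm at most $c_0/(2R)$ and $\alpha\sum_{t<k}\|\hat N^t\|^2<B$.

**Remark 4.** In Theorem III.2 with $r\ge1$, the set $\mathcal Z$ is diffeomorphic to $O(r)$ when $d=r$ and to $SO(r+1)$ when $d=r+1$. The first is disconnected and the second is not simply connected. No factorization of $M_+$ exists when $d<r$. Hence $r+2$ is optimal, and the case $n=r=1$ shows that width three is optimal in Theorem III.1. For small $\varepsilon$, the perturbations chosen in Theorem III.4 satisfy the conditions of part 2 with probability at least $1-p$.

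## IV. Proofs

Sections IV-A to IV-C establish the three landscape results. Section IV-D derives the running time, and Section IV-E constructs the traps.

### A. Proof of Theorem III.1

Fix a row index $a$. Let $x_i\in\mathbb R^d$ be row $a$ of $U_i$, and stack these rows into $x\in\mathbb R^{m\times d}$. Define the $m\times m$ matrix
$$S=\alpha^{-1}(I-W)+\operatorname{diag}(\partial_a\phi_1,\dots,\partial_a\phi_m),$$
with derivatives evaluated at the current point. Its off-diagonal entries are nonpositive.

The row-$a$ part of $\nabla Q_\alpha$ is $Sx$, so $|\langle x,Sx\rangle|\le\gamma Rm$. For a direction $y\in\mathbb R^{m\times d}$ that changes only row $a$,

$$\nabla^2Q_\alpha[y,y]=\langle y,Sy\rangle+2\sum_i\partial_a^2\phi_i\,\langle x_i,y_i\rangle^2. \tag{7}$$

Moreover, $\nabla^2Q_\alpha\,y=Sy$ whenever $\langle x_i,y_i\rangle=0$ for all $i$.

*Step 1: the vector of row norms is almost in the kernel of $S$.* Write $x_i=\rho_iv_i$ with $\rho_i\ge0$ and $\|v_i\|=1$. Set $c_{ij}=\langle v_i,v_j\rangle$ and $y_i^{(k)}=\rho_i(I-v_iv_i^\top)\xi_k$. Then $\sum_k\langle y_i^{(k)},y_j^{(k)}\rangle=\rho_i\rho_j(d-2+c_{ij}^2)$. Since $d\ge3$,

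$$\sum_k\langle y_i^{(k)},y_j^{(k)}\rangle-(d-1)\langle x_i,x_j\rangle=\rho_i\rho_j(1-c_{ij})(d-2-c_{ij})\ge0,$$

with equality when $i=j$. For $S_\gamma=S+\gamma I$, it follows that
$$\sum_k\langle y^{(k)},S_\gamma y^{(k)}\rangle\le(d-1)\langle x,S_\gamma x\rangle\le C\gamma m.$$

The operator $\nabla^2Q_\alpha+\gamma I$ lies between $0$ and $CI$, and it acts on each $y^{(k)}$ as $S_\gamma$. Hence
$$\sum_k\|S_\gamma y^{(k)}\|^2\le C\sum_k\langle y^{(k)},S_\gamma y^{(k)}\rangle\le C\gamma m.$$
Since $\sum_ky^{(k)}\xi_k=(d-1)\rho$, we get $\|S_\gamma\rho\|\le C\sqrt{\gamma m}$. Therefore

$$\|S\rho\|_1\le Cm\sqrt\gamma. \tag{8}$$

*Step 2: $S$ is almost nonnegative on $[0,R]^m$.* Fix $z\in[0,R]^m$ and $\tau>0$. Put $g=R\rho/\tau$, and split $z=v+w$, where $v=\min(z,g)$ and $w=(z-g)_+$ entrywise. We bound the three terms of $z^\top Sz=v^\top Sv+2w^\top Sv+w^\top Sw$.

Write $v_i=t_ig_i$ with $t_i\in[0,1]$. Expanding the square gives the standard ground-state identity
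$$v^\top Sv=\sum_it_i^2g_i(Sg)_i-\frac12\sum_{i\ne j}S_{ij}g_ig_j(t_i-t_j)^2.$$
Since $0\le t_i^2g_i\le R$, this is at least $-R\|Sg\|_1$.

If $w_i>0$, then $v_i=g_i$, while $v\le g$ everywhere. Thus $(Sv)_i\ge(Sg)_i$ on the support of $w$, and $w^\top Sv\ge-R\|Sg\|_1$.

On the support of $w$ we also have $\rho_i<\tau$. Applying (7) to $y=w\xi_1^\top$ gives $w^\top Sw\ge-(\gamma+2\kappa\tau^2)R^2m$.

Together with (8), these bounds give $z^\top Sz\ge-Cm(\sqrt\gamma/\tau+\tau^2+\gamma)$. Take $\tau=\gamma^{1/6}$, or let $\tau\downarrow0$ if $\gamma=0$. Then

$$z^\top Sz\ge-Cm\gamma^{1/3}. \tag{9}$$

*Step 3: comparison with a global minimizer.* By Lemma II.1, $Q_\alpha$ has a global minimizer in $\mathcal D$. Denote its rows by $x_i^{\star a}$, and restore the row index on $x$ and $S$. Convexity of the $\phi_i$ gives
$$2\big(Q_\alpha^\star-Q_\alpha(\hat U)\big)\ge\sum_a\big(\langle x^{\star a},S^ax^{\star a}\rangle-\langle x^a,S^ax^a\rangle\big).$$
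The sign pattern of $S^a$ implies $\langle x^{\star a},S^ax^{\star a}\rangle\ge z^\top S^az$ for $z_i=\|x_i^{\star a}\|\le R$. Now (9) proves the bound.

If the $f_i$ share a minimizer, then $Q_\alpha^\star=\sum_i\min f_i$. The penalty in (3) then vanishes at every global minimizer, which gives consensus. ∎

### B. Proof of Theorem III.2

Here $A=X-M$ and $\nabla^2\ell_i$ is the identity. Choose coordinates in which $M=\operatorname{diag}(\theta_1,\dots,\theta_n)$ with $\theta_1\ge\dots\ge\theta_n$. Write $u_a=U^\top e_a$ for row $a$.

Suppose the claim fails for some $\varepsilon$. Then there is a sequence of networks and $\gamma_t$-second-order points with $\gamma_t\to0$ and $Q_\alpha-Q_\alpha^\star>\varepsilon m$. The corresponding laws of $(U,U')$ are supported in one compact set, so a subsequence converges weakly to an exchangeable law.

By (6), the limit law satisfies $\mathcal G(\Psi)=0$ and $\mathcal H(\Psi)\ge0$ for every continuous $\Psi$. By exchangeability, the first condition means

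$$\mathbb E[U'\mid U]=U+\alpha AU. \tag{10}$$

We will show that $U=U'$ and $X=M_+$ almost surely. This is a contradiction, because $(Q_\alpha-Q_\alpha^\star)/m$ is the expectation of the continuous function
$$\tfrac14\|X-M\|^2-\tfrac14\|M_+-M\|^2+\tfrac1{4\alpha}\|U-U'\|^2.$$

*Step 1: rows with nonpositive eigenvalue.* Taking $\Psi=e_ae_a^\top U$ gives

$$\mathcal E_a:=\tfrac1{2\alpha}\mathbb E\|u_a-u_a'\|^2=-\mathbb E[e_a^\top AXe_a]. \tag{11}$$

For $a>r$, we have $e_a^\top AXe_a=\|Xe_a\|^2-\theta_aX_{aa}\ge\|u_a\|^4$. Hence $u_a=0$ almost surely.

*Step 2: deflation.* We prove by induction on $a\le r$ that $Xe_a=\theta_ae_a$ and $u_a=u_a'$ almost surely. Assume this for all $b<a$, and put
$$P=I_d-\sum_{b<a}\theta_b^{-1}u_bu_b^\top.$$
Almost surely, $P$ is an orthogonal projector of rank $d_a=d-a+1$, and $P=P'$.

Let $V$ and $M_a$ be obtained from $U$ and $M$ by zeroing the first $a-1$ rows, and put $Y=VV^\top$. Almost surely,
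$$UP=VP=V,\qquad A=Y-M_a,\qquad Ye_a=Xe_a.$$
By Step 1, $V$ has at most $r_a=r-a+1$ nonzero rows.

*Step 3: a maximum principle.* Let $s$ be the essential supremum of $t=\|V\|_{\rm op}$. Equation (10) gives $\mathbb E[V'\mid U]=V+\alpha(Y-M_a)V$, and the left side has spectral norm at most $s$. Pair the right side with the top singular vectors of $V$. Since $M_a\preceq\theta_aI$,
$$t+\alpha t(t^2-\theta_a)\le s\quad\text{almost surely}.$$
Letting $t$ approach $s$ gives $s^2\le\theta_a$. Consequently,

$$Y\preceq\theta_aI,\qquad\operatorname{tr}Y\le r_a\theta_a,\qquad\langle V,V'\rangle\le r_a\theta_a. \tag{12}$$

*Step 4: the second variation.* Apply Lemma II.2 with $y=e_a$ and $z=\theta_ae_a$, so that $u=u_a$ and $q=-Ae_a$. The fields $\Phi_k$ are polynomials in $U$, and $U\Phi_k^\top=V\Phi_k^\top$ almost surely. In $\sum_k\mathcal H(\Phi_k)$, the terms weighted by $\|u\|^2$ and $\|u'\|^2$ add up to $\mathcal G(\|u\|^2V)=0$. What remains is

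$$0\le\mathbb E\Big[d_az^\top Az-2z^\top AYy+\tfrac1{2\alpha}\langle V,V'\rangle\|u-u'\|^2+\|q\|^2\operatorname{tr}Y+q^\top Yq\Big].$$

By (11), $\mathbb E[z^\top AYy]=-\theta_a\mathcal E_a$. Since $z=Yy+q$, we also have $z^\top Az=z^\top AYy-\theta_a\|q\|^2$. Using (12) and $d_a-r_a=d-r$, we obtain

$$(d-r-2)\,\mathcal E_a+(d-r-1)\,\mathbb E\|q\|^2\le0.$$

As $d\ge r+2$, this forces $q=0$, that is, $Xe_a=\theta_ae_a$. Then (11) gives $\mathcal E_a=0$, which completes the induction.

For the last assertion of the theorem, an exact second-order point satisfies the bound for every $\varepsilon$. It therefore minimizes each $f_i$ and has zero penalty. ∎

### C. Proof of Theorem III.3

Write $X^\star=\sum_a\theta_av_av_a^\top$ with orthonormal $v_a$ and $\theta_a\ge\theta$. Put
$$\Pi=\sum_av_av_a^\top,\quad\chi=R^2/\theta,\quad\Gamma=\mathbb E\langle A,X-X^\star\rangle,\quad\mathcal R=\mathbb E\|X-X^\star\|^2.$$
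Optimality of $X^\star$ gives $\langle\bar G,X-X^\star\rangle\ge0$. Strong convexity and Young's inequality then give

$$\Gamma\ge\frac\mu2\mathcal R-\frac{D^2}{2\mu}. \tag{13}$$

For each $a$, apply Lemma II.2 with $P=I$, $V=U$, $z=\theta_a^{1/2}v_a$ and $y=\theta_a^{-1/2}v_a$. Denote the resulting vectors by $u_a$ and $q_a$. Since $q_a=\theta_a^{-1/2}(X^\star-X)v_a$,
$$\sum_a\|q_a\|^2\le\|X-X^\star\|^2/\theta,\qquad\sum_a\|u_a-u_a'\|^2\le\|U-U'\|^2/\theta.$$

Sum $\mathcal H(\Phi_k)$ over $k$ and $a$. The terms $\mathcal G(\|u_a\|^2U)$ are $O(\gamma)$ by (6). Using $\langle U,U'\rangle\le R^2$ and $\operatorname{tr}X\le R^2$, we find
$$-C\gamma\le d\,\mathbb E\langle A,X^\star\rangle-2\,\mathbb E\langle AU,\Pi U\rangle+\chi\mathcal E+2\kappa\chi\mathcal R.$$

Applying (6) to $\Psi=U$ and $\Psi=\Pi U$ gives
$$\mathbb E\langle A,X^\star\rangle\le-\mathcal E-\Gamma+C\gamma,\qquad-\mathbb E\langle AU,\Pi U\rangle\le\mathcal E+C\gamma.$$
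Hence
$$(d-2-\chi)\mathcal E+d\,\Gamma\le2\kappa\chi\mathcal R+C\gamma.$$

Since $\mu\le\kappa$, the width assumption implies $d-2-\chi\ge d/2$ and $2\kappa\chi\le d\mu/4$. Combining these with (13) yields
$$\mathcal E+\Gamma\le\frac{D^2}{2\mu}+C\gamma.$$
A second use of (13) proves the first claim. The second follows from $\mathbb E[\ell_i(X)-\ell_i(X^\star)]\le\Gamma$ and $\frac12\sum_i\ell_i(X^\star)\le\min f$. ∎

### D. Proof of Theorem III.4

The theorem follows by combining the next lemma with Theorems III.1–III.3. Take $\gamma$ of order $\varepsilon^3$, a sufficiently small $\gamma(\varepsilon)$, and $\gamma$ of order $\varepsilon$, respectively.

**Lemma IV.1.** Let $\alpha\le\bar\alpha$ and $\gamma,p\in(0,1)$. There are $K=O\big(m\gamma^{-4}\ln^4(2m/(\gamma p))\big)$ and $\sigma$, independent of $W$, with the following property. From any $\hat U^0\in\mathcal D$, with probability at least $1-p$, some $\hat U^k$ with $k<K$ is a $\gamma$-second-order point and satisfies $Q_\alpha(\hat U^K)\le Q_\alpha(\hat U^k)+\gamma$.

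*Proof.* The oscillation of $Q_\alpha$ on $\mathcal D$ is at most $\Delta=m(L+1/\alpha)R^2$. For an integer $T$ chosen below, set

$$\varrho=\frac1{3\alpha L_HT},\quad s=\frac\varrho{2\alpha\sqrt T},\quad J=\Big\lceil\frac{2(\Delta+1)}{\alpha s^2}\Big\rceil,\quad K=JT,$$

$$b=\min\Big\{\frac{c_0}{2R},\ \frac\varrho{2\alpha T},\ \sqrt{\frac\gamma{\alpha K}}\Big\},\qquad\sigma=b\sqrt{\frac p{2mndK}}.$$

By Markov's inequality, with probability at least $1-p/2$, all $K$ perturbations have norm at most $b$. On this event the iterates stay in $\mathcal D$ and $\alpha\sum_k\|\hat N^k\|^2\le\gamma$. By (5), the total increase of $Q_\alpha$ is at most $\gamma$, and $\sum_{k<K}\|\nabla Q_\alpha(\hat U^k)\|^2\le Js^2$.

Divide the run into $J$ blocks of $T$ steps. Call a block *quiet* if it starts in $\mathcal D$, its perturbations have norm at most $b$, and its squared gradient norms sum to at most $s^2$. On the event above, some block is quiet. A quiet block stays in $\mathcal D$ and within distance $\alpha(\sqrt Ts+Tb)\le\varrho$ of its starting point.

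Consider a block starting at a point of $\mathcal D$ whose Hessian $H$ has smallest eigenvalue $-\gamma_0<-\gamma$, with unit eigenvector $e$. Put $a=1+\alpha\gamma_0=\|I-\alpha H\|_{\rm op}$. Condition on all the noise except the component $t$ along $e$ of the block's first perturbation.

Suppose two values $t,t'$ both make the block quiet. The difference between the two trajectories satisfies
$$\delta^1=-\alpha(t-t')e,\qquad\delta^{k+1}=(I-\alpha H-\alpha E_k)\delta^k,\qquad\|E_k\|_{\rm op}\le L_H\varrho.$$
Expanding the product gives
$$\|\delta^T-a^{T-1}\delta^1\|\le\big((a+\tfrac1{3T})^{T-1}-a^{T-1}\big)\|\delta^1\|\le\tfrac12a^{T-1}\|\delta^1\|.$$
Since $\|\delta^T\|\le2\varrho$, it follows that $|t-t'|\le4\varrho\,a^{1-T}/\alpha$.

The density of $t$ is at most $1/\sigma$. So the probability that some quiet block starts with curvature below $-\gamma$ is at most
$$\frac{4J\varrho}{\alpha\sigma}(1+\alpha\gamma)^{1-T}.$$
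The prefactor is polynomially bounded in $m$, $T$, $1/\gamma$ and $1/p$. Taking $T=\lceil C\gamma^{-1}\ln(2m/(\gamma p))\rceil$ with $C$ large makes this probability at most $p/2$ and ensures $s\le\gamma$. Outside the two exceptional events, a quiet block exists and starts at a $\gamma$-second-order point. Finally, $K=O(mT^4)$. ∎

### E. Proof of Theorem III.5

Normalize $\min h=0$, so that $Q_\alpha^\star=0$. Choose $\delta>0$ such that the open $2\delta$-neighborhood $\mathcal T$ of $\mathcal Z$ retracts onto $\mathcal Z$. By coercivity,
$$c_1=\inf\{h(U):\operatorname{dist}(U,\mathcal Z)\ge\delta\}>0.$$
In each case below we find $B>0$ and a union $\mathcal O$ of connected components of $\{Q_\alpha<B\}$. The set $\mathcal O$ will contain no consensual point, and it will contain a point of $\mathcal Z^m$ with $Q_\alpha\le B/4$. Both constructions need only that $\alpha m^2$ exceed a constant depending on $h$.

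*Case 1: a non-contractible loop.* Take the ring with edge weights $1/8$. Its gap is $\frac14(1-\cos(2\pi/m))$, and
$$Q_\alpha=\sum_ih(U_i)+\frac1{16\alpha}\sum_i\|U_{i+1}-U_i\|^2.$$
Let $k=\lceil\alpha^{-1/2}\rceil\le m$ and $B=\alpha^{-1/2}\min\{c_1,\delta^2/32\}$.

Suppose $Q_\alpha<B$. Among any $k$ consecutive agents, one is within $\delta$ of $\mathcal Z$. Any $k$ consecutive edges have total length less than $\sqrt{16\alpha kB}\le\delta$. The closed polygon through $U_1,\dots,U_m$ therefore lies in $\mathcal T$, and its free homotopy class is locally constant on $\{Q_\alpha<B\}$. Let $\mathcal O$ be the part where the polygon is non-contractible.

Sample a non-contractible $\Lambda$-Lipschitz loop $[0,1]\to\mathcal Z$ at $m$ equally spaced parameters. Then $Q_\alpha\le\Lambda^2/(16\alpha m)$. For $\alpha m^2$ large, this is at most $B/4$, and the polygon is homotopic to the loop in $\mathcal T$.

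*Case 2: $\mathcal Z$ is disconnected.* Join two cliques of size $q=m/2$ by one edge, and give every edge weight $1/(4q)$. The smallest positive eigenvalue of the unweighted Laplacian is the smaller root of $\lambda^2-(q+2)\lambda+2$. Hence the gap is $\Theta(m^{-2})$.

For either clique $\mathcal K$, with mean $\bar U_{\mathcal K}$, the bound $\alpha\le1$ gives
$$Q_\alpha\ge\sum_{i\in\mathcal K}\big(h(U_i)+\tfrac18\|U_i-\bar U_{\mathcal K}\|^2\big).$$
Let $B=q\min\{c_1,\delta^2/8\}$. If $Q_\alpha<B$, some agent of $\mathcal K$ is within $\delta$ of both $\mathcal Z$ and $\bar U_{\mathcal K}$. Thus both means lie in $\mathcal T$. Let $\mathcal O$ be the part where they lie in different components of $\mathcal T$.

Place the cliques at points $Z_1,Z_2$ in different components of $\mathcal Z$. Then $Q_\alpha=\|Z_1-Z_2\|^2/(8\alpha q)$, which is at most $B/4$ for $\alpha m^2$ large.

*Conclusion.* The set $\mathcal O\cap\{Q_\alpha\le B/2\}$ is compact. A minimizer of $Q_\alpha$ over it is a non-consensual local minimizer. Its value $b_0$ is positive, because every zero of $Q_\alpha$ is consensual. This proves part 1.

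For part 2, start in $\mathcal O\cap\{Q_\alpha<B/2\}\cap\operatorname{int}\mathcal D$. This open set is nonempty because $\mathcal Z\subset\{\|U\|<R\}$. By (5), the whole polygonal path through the iterates stays in $\{Q_\alpha<B\}$. It therefore stays in $\mathcal O$, where $Q_\alpha\ge b_0$. ∎

## V. Examples

Both examples of [1] can be treated analytically. Their common factor $1/m$ is absorbed into the step-size.

### A. Non-convex quartic optimization

Replace the two scalar variables of the quartic example by vectors $x,y\in\mathbb R^d$:
$$f_i(x,y)=a_i\|x\|^4+b_i\|x\|^2+c_i\|y\|^4+d_i\|y\|^2,\qquad a_i,c_i>0.$$
The optimal value is unchanged, and $(\|x\|,\|y\|)$ recovers a scalar solution. Theorem III.1 applies for $d\ge3$, whatever the signs of the $b_i$ and $d_i$.

A special case illustrates why the gap drops out of the running time. Take $f_i(x)=\frac14(\|x\|^2-1)^2$ on the ring, and suppose $t=(1-\lambda_2)/\alpha<1$. The configuration
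$$x_j=\sqrt{1-t}\,\big(\cos(2\pi j/m),\ \sin(2\pi j/m),\ 0\big)$$
is stationary, although opposite agents point in opposite directions. Moving all agents along the third coordinate has curvature $-t$, while the excess value per agent is $t/2-t^2/4$. A small gap flattens this saddle only to the extent that it also makes it nearly optimal.

### B. Binary classification

The two-layer classifier of [1], with scalar inputs and $d$ hidden units, has local objectives
$$f_i(v_1,v_2)=\ln\big(1+e^{-t_i\langle v_1,v_2\rangle}\big)+\tfrac\beta2(\|v_1\|^2+\|v_2\|^2),$$
where $t_i$ is the product of the feature and its signed label. Let $U$ have rows $(v_1\pm v_2)/\sqrt2$. This orthogonal change of variables preserves **NDGD**, and it gives
$$\ell_i(X)=2\ln\big(1+e^{-t_i(X_{11}-X_{22})/2}\big)+\beta\operatorname{tr}X.$$
This is a convex function of the diagonal, and Assumption II.2 holds with $R^2=2/\beta$ and $c_0=1$.

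With three hidden units, $Q_\alpha$ therefore has no spurious local minimizer for any data, network or step-size. If all $t_i$ equal some $t>2\beta$, the minimizers of $f$ form a sphere of dimension $d-1$. Theorem III.5 then produces traps for one or two hidden units.

## VI. Conclusions and Discussion

For the factored models studied here, the width decides whether **NDGD** needs a spectral-gap condition to avoid spurious disagreement. The threshold is exactly three for convex losses of squared row norms, and exactly $r+2$ for rank-$r$ factorization. At or above it, the agents need neither knowledge of the gap nor an agreed starting point.

Three points remain open. The constant $C(\varepsilon)$ at width $r+2$ comes from compactness and is not explicit. The width in Theorem III.3 has not been optimized. Theorem III.1 covers the classifier of [1] with scalar inputs, as in its experiment, and the threshold for vector inputs is not determined here.
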